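\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis}{Decoding hypothesis}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Imb}{\operatorname{Imb}}

\title{\textbf{Poisson Regression under Many Selection Equations without Normality:\\ Polynomial-Time Inference and a Conditional Barrier}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many selection equations a count regression can accommodate when the joint distribution of its errors is unknown. The outcome is recorded only if $m$ selection conditions hold, and $m$ may grow with the sample size $n$. We assume that the errors are independent of the regressors, that the outcome error has an exponential moment, and that the outcome regressors are bounded, of fixed dimension, and retain variation given the selection indices. The indices are known. Estimating them adds an explicit term to the error bound. No smoothness is required, and the indices may be arbitrarily dependent.

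For every constant $c$ and $m\le c\log n$, we construct a polynomial-time estimator of the slope coefficients that is root-$n$ consistent and asymptotically normal, uniformly over the model, together with valid standard errors. If instead $m/\log n\to\infty$, no polynomial-time estimator converges uniformly at any polynomial rate, provided that decoding random linear codes is exponentially hard in a sense that we specify. For statistical query algorithms the same barrier holds unconditionally.

The barrier is computational. Without a limit on running time, root-$n$ inference remains possible for $m=o\{(\log n)^2/(\log\log n)^3\}$.
\end{abstract}

\section{Introduction}

A recorded count is often the end of a long process. A patent, an insurance claim or a survey answer enters the data only after a number of separate conditions have been met, and the unobserved determinants of those conditions may also affect the count. Regression on the recorded observations is then inconsistent.

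\citet{heckman} corrected this bias for a continuous outcome and one selection equation, and \citet{terza} did so for counts. \citet{morozov} extended the count model to any number $m$ of selection equations and proved identification and consistency of two-step estimators. \citet{dolgikh} treat sequential probit systems of any length. These results rest on normal errors, and their asymptotic theory keeps $m$ fixed.

Normality can be removed by treating the selection correction as an unknown function of the $m$ selection indices or propensity scores \citep{ichimura,ahn,das,kim}. \citet{jochmans} covers multiplicative models such as count regressions, and \citet{liu} use monotonicity in the case of one equation. Kernel and series methods, however, become more demanding with every additional index. This difficulty led \citet{dahl}, who studied selection among the states of the US, to assume that a few indices suffice.

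For fixed $m$ there is a way around smoothing. Multivariate distribution functions, and more generally functions of bounded Hardy--Krause variation, can be estimated at rates in which the dimension enters only through constants and logarithms \citep{vanderlaan,fang}. Balancing weights give root-$n$ inference over nuisance classes of this size \citep{hirshberg}, and \citet{gu} give general error bounds for partially linear models. Applied directly to multivariate selection, such methods optimize over as many as $n^m$ orthants, and their fixed-dimension guarantees do not yield root-$n$ inference for growing $m$. To our knowledge, it has not been determined how many selection equations can be handled without normality.

The present paper answers this question for polynomial-time estimators. We work with known indices, under the independence, boundedness and rank conditions A1--A3 below.
\begin{enumerate}
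\item If $m=O(\log n)$, with any constant, root-$n$ inference is possible in polynomial time (Theorem~\ref{th:poly}).
\item If $m/\log n\to\infty$, no polynomial-time estimator has uniform error $n^{-\alpha}$ for any $\alpha>0$, under an exponential hardness hypothesis for decoding random linear codes. The analogous statement for statistical query algorithms needs no hypothesis (Theorem~\ref{th:hard}).
\item If running time is unrestricted, root-$n$ inference is possible for $m$ almost as large as $(\log n)^2$ (Theorem~\ref{th:stat}).
\end{enumerate}
Thus, under the hypothesis, the best exponent available in polynomial time falls from $1/2$ to $0$ once $m$ outgrows $\log n$, although the data still support the exponent $1/2$.

The proofs use several tools from theoretical computer science. Range trees are due to \citet{bentley}, and their behavior in logarithmic dimension is studied by \citet{chan}. Polynomial approximation of conjunctions is used in learning theory by \citet{kalai}, and matrix factorizations are used for the discrepancy of boxes by \citet{matousek}. The main step here is to combine the two devices. A wide range tree reduces the computation to polynomial size but inflates the bias by a small power of $n$. Polynomial approximation shows that reweighting can remove a larger power of $n$, for every configuration of the indices. The lower bound uses the relation between conjunctions and parities \citep{feldman}, the orthogonality argument of \citet{blum}, and the sample amplification of \citet{lyubashevsky}. Its new ingredient is a selection model in which a hidden parity exactly imitates a nonzero slope.

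\section{Count data model with many selection equations}

\subsection{Model}

We use the selection mechanism of \citet{morozov}. The observations are independent and identically distributed, and we drop the observation index when possible. For $j=1,\ldots,m$, let
\[
z_j=\I\{\eta_j+u_j\ge0\},\qquad \eta_j=w_j\gamma_j,\qquad Z=z_1\cdots z_m .
\]
The latent count $y^*$ is recorded only when $Z=1$. An observation consists of $(x,w,z_1,\ldots,z_m,Y)$, where $Y=Zy^*$ and $x$ is a row vector of $d$ regressors. The intercept is absorbed into the outcome error $\varepsilon$, and the parameter of interest is the slope vector $\beta$. Except in Corollary~\ref{cor:first}, the vector of indices $\eta=(\eta_1,\ldots,\eta_m)$ is known.

With inequalities between vectors read by coordinates, define
\[
G(t)=\E\big[e^{\varepsilon}\,\I\{-u\le t\}\big],\qquad t\in\R^m .
\]
Fix $d\ge1$, $M\ge2$ and $0<\kappa\le1/8$. Let $\mathcal P_m$ be the class of distributions that satisfy the following conditions.

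\begin{itemize}
\item[\textbf{A1.}] The errors $(\varepsilon,u)$ are independent of $(x,w)$. Given $(x,w,\varepsilon,u)$, the count $y^*$ is Poisson with mean $\exp\{x\beta+\varepsilon\}$.
\item[\textbf{A2.}] The entries of $x$ and $\beta$ lie in $[-M,M]$, and $\E e^{4\varepsilon}\le M^4$.
\item[\textbf{A3.}] The smallest eigenvalue of $\Sigma=\E[G(\eta)^2\Var(x\mid\eta)]$ is at least $\kappa$.
\end{itemize}

Nothing else is assumed about the errors, the distribution of $\eta$, or the function $\E[x\mid\eta]$. Condition A3 requires that selection not be too rare and that $x$ vary when the indices are held fixed. It plays the role of an exclusion restriction. Without such a restriction and without normality, the slopes are in general only partially identified, even for $m=1$ \citep{honore}.

\subsection{The conditional mean}

An \emph{orthant} is a set $\{\eta:\eta\ge t\}$, and a \emph{box} is a product of $m$ intervals of any kind. Let $\mu(A)=\E[e^\varepsilon\I\{-u\in A\}]$. By A1 and A2,
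\begin{equation}\label{eq:mean}
\E[Y\mid x,w]=e^{x\beta}G(\eta),\qquad
G(\eta)=\int\I\{\eta\ge t\}\,\mu(dt),\qquad \mu(\R^m)\le M .
\end{equation}
Under joint normality, $G(\eta)$ is a multiple of the shifted normal probability $\Phi_m(\eta+\delta;R)$ obtained by \citet{morozov}. In general it is a mixture of orthant indicators. Weights whose sum is nearly zero on every orthant therefore remove $G$, whatever the distribution of the errors.

\section{Estimation with logarithmically many selection equations}

For convenience the sample has size $2n$ and is divided into two halves. We write $\P_n$ for the average over the second half and $\|g\|_n^2=\P_n|g|^2$. Logarithms are natural unless a base is shown. In statements about running time we ignore rounding errors, which can be made smaller than any power of $1/n$.

\subsection{A dictionary of boxes}\label{sec:dict}

For each half of the sample we build a family $\mathcal D$ of boxes from its indices. On the points of that half, every orthant must be a disjoint union of at most $\Lambda$ members of $\mathcal D$. We use two constructions.

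The \emph{exhaustive dictionary} consists of the orthants for which each $t_j$ is a sample value of $\eta_j$. It has $\Lambda=1$ and at most $n^m$ members.

The \emph{tree dictionary} with integer base $B\ge2$ consists of the leaves of the following range tree. A node is a box together with a current coordinate $j$. The root is $\R^m$ with $j=1$, and the nodes with $j=m+1$ are leaves. Suppose that a node with $j\le m$ contains $s$ sample points. Let $c_i$ be the $\lceil is/B\rceil$-th smallest value of $\eta_j$ among them, for $i=1,\ldots,B$, and let $c_0=-\infty$. For each $i$ the node has two children:
\begin{itemize}
\item an \emph{advance} child, which adds the restriction $\eta_j\ge c_i$ and moves to coordinate $j+1$;
\item a \emph{gap} child, which adds the restriction $c_{i-1}<\eta_j<c_i$ and stays at coordinate $j$.
\end{itemize}
Children without sample points are discarded. Lemma~\ref{lem:tree} shows that we may take
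\[
\Lambda=\binom{m+h}{m},\qquad h=\lceil\log_Bn\rceil .
\]

\subsection{Preliminary least squares}

Using the first half and its dictionary, let $(\tilde\beta,\tilde g)$ minimize
\[
\sum_i\big[Y_i-e^{x_ib}g(\eta_i)\big]^2,\qquad
g=\sum_{Q\in\mathcal D}\theta_Q\I_Q,\quad \theta_Q\ge0,\quad \sum_Q\theta_Q\le M\Lambda,
\]
where $b$ ranges over a grid of mesh $1/n$ in $[-M,M]^d$. Put $\tilde G=\min\{\tilde g,M\}$.

\subsection{Balancing weights and the covariance matrix}

We now use the second half and its dictionary. For column vectors $\omega_1,\ldots,\omega_n\in\R^d$, define the imbalance
\[
\Imb(\omega)=\max_{Q\in\mathcal D}\big|\P_n\,\omega\,\I_Q(\eta)\big|_\infty .
\]
Choose the weights that minimize
\begin{equation}\label{eq:obj}
\Lambda^2\Imb(\omega)^2+\frac{\|\omega\|_n^2}{n\log n}
\end{equation}
subject to
\begin{equation}\label{eq:con}
\P_n\,\omega\tilde G(\eta)=0,\qquad
\P_n\,\omega x\tilde G(\eta)=I_d,\qquad
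\max_i|\omega_i|_\infty\le\log n .
\end{equation}
Let $S(b)=\P_n\,\omega Ye^{-xb}$. Starting from $\tilde\beta$, apply the map $b\mapsto b+S(b)$ twice, projecting on $[-2M,2M]^d$ each time. The result is the estimator $\hat\beta$. Its covariance matrix is estimated by $\hat V/n$, where
\[
\hat V=\P_n\,\omega\omega'\big[Ye^{-x\hat\beta}-\tilde G(\eta)\big]^2 .
\]
If \eqref{eq:con} is infeasible, we set $\hat\beta=\tilde\beta$ and $\hat V=I_d$. Apart from the grid search, both optimization steps are convex quadratic programs.

\subsection{Asymptotic distribution}

\begin{theorem}\label{th:poly}
For every $c>0$ there is a base $B$ with the following property. If $m\le c\log n$, the estimator based on the tree dictionary can be computed in time polynomial in $n$. Along every sequence of distributions in $\mathcal P_m$ with $m\le c\log n$,
\begin{equation}\label{eq:clt}
\sqrt n\,\hat V^{-1/2}(\hat\beta-\beta)\stackrel{d}{\longrightarrow}\mathcal N(0,I_d),
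\qquad \hat V=O_p(1),\qquad \hat V^{-1}=O_p(1).
\end{equation}
\end{theorem}

The degree of the polynomial depends on $c$ and $d$. Since the sequence of distributions is arbitrary, Wald intervals have length of order $n^{-1/2}$ and asymptotically correct coverage uniformly over $\mathcal P_m$.

\begin{theorem}\label{th:stat}
The estimator based on the exhaustive dictionary satisfies \eqref{eq:clt} along every sequence of distributions in $\mathcal P_m$ with
\[
m=o\big\{(\log n)^2/(\log\log n)^3\big\}.
\]
\end{theorem}

The indices may also come from a first step carried out on an independent sample. We condition on that sample.

\begin{corollary}\label{cor:first}
In the setting of either theorem, compute the estimator with indices $\hat\eta=\hat\eta(w)$ in place of $\eta$. Suppose that A3 holds with $\hat\eta$ in place of $\eta$, and that
\[
\Delta=\big(\E[G(\hat\eta)-G(\eta)]^2\big)^{1/2}\le n^{-1/4}.
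\]
Then $\hat\beta-\beta=O_p(n^{-1/2}+\Delta)$. If $\Delta=o(n^{-1/2})$, then \eqref{eq:clt} holds.
\end{corollary}

For example, suppose that the one-dimensional marginals of $\mu$ have uniformly bounded densities. Then $|G(\hat\eta)-G(\eta)|\le C\sum_j|\hat\eta_j-\eta_j|$. If every index is estimated with root mean squared error $O(n^{-1/2})$, uniformly in $j$, the polynomial-time estimator has error $O_p(m/\sqrt n)=O_p(\log n/\sqrt n)$. The matrix $\hat V$ does not account for a first-step error of this size. The three results are proved in Appendices~\ref{app:geom} and~\ref{app:upper}.

\section{Limits of estimation with more selection equations}

We say that a possibly randomized estimator \emph{has accuracy $n^{-\alpha}$ on $\mathcal P_m$} if $|\hat\beta-\beta|\le n^{-\alpha}$ with probability at least $3/4$ under every distribution in $\mathcal P_m$. We consider two kinds of computational restriction.

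A \emph{statistical query estimator} \citep{kearns} sees the distribution only through expectations. It adaptively submits functions of one observation with values in $[-1,1]$, and receives their means up to a given tolerance. It must succeed for all admissible answers.

For general algorithms we need a hardness assumption. Let $\F_2$ be the field with two elements. In the \emph{decoding problem} with parameters $(A,\nu)$ and dimension $p$, the input is a uniformly random matrix $H\in\F_2^{Ap\times p}$ and a vector $q\in\F_2^{Ap}$. In the null case $q$ is uniform and independent of $H$. In the planted case $q=Hs+\mathbf e$, where $s$ is uniform, $\mathbf e$ is uniform among vectors with $\lfloor\nu Ap\rfloor$ ones, and $H,s,\mathbf e$ are independent. The advantage of a test is the difference between its acceptance probabilities in the two cases.

\begin{hypothesis}
There is $c_0\in(0,1]$ with the following property. For every integer $A\ge2$ there is a rational $\nu\in(0,1/4]$ such that no randomized algorithm with running time $O(2^{c_0\nu p})$ has advantage at least $1/3$ for all large $p$.
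\end{hypothesis}

This problem is the fixed-weight form of learning parity with noise, and it underlies code-based cryptography. For small $\nu$, the algorithm of \citet{prange} solves it in time $2^{O(\nu p)}$. The later refinements analyzed by \citet{canto} have the same leading exponent as the error rate tends to zero. The hypothesis says that this exponent cannot be reduced by an arbitrarily large constant factor. It is unproved, and it is stronger than the assumption that decoding takes superpolynomial time.

\begin{theorem}\label{th:hard}
Let $K\ge2$ and $\alpha\in(0,1]$.
\begin{itemize}
\item[(a)] There is $c$ such that, for all large $n$ and all $m\ge c\log n$, no statistical query estimator that makes at most $n^K$ queries of tolerance $n^{-K}$ has accuracy $n^{-\alpha}$ on $\mathcal P_m$.
\item[(b)] Under the decoding hypothesis, there is $c$ with the following property. If $m=m_n$ is computable in time $O(n^2)$ and $c\log n\le m\le n$ for large $n$, then no estimator with running time $O(n^K)$ has accuracy $n^{-\alpha}$ on $\mathcal P_m$ for all large $n$.
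\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The estimator is allowed to know all the indices and to observe every indicator $z_j$. In the distributions used in the proof, every unit is selected with probability above $1/2$, and $\Var(x\mid\eta)$ is close to the identity. The difficulty therefore comes neither from scarce outcomes nor from a weak exclusion restriction. Theorems~\ref{th:stat} and~\ref{th:hard} together give the following gap.

\begin{corollary}
Let $m=\lceil(\log n)^a\rceil$ for a rational $a\in(1,2)$. Then root-$n$ inference on $\beta$ is possible uniformly over $\mathcal P_m$. Under the decoding hypothesis, there is no $\alpha>0$ for which a polynomial-time estimator has accuracy $n^{-\alpha}$ on $\mathcal P_m$ for all large $n$.
\end{corollary}

\section{Conclusion}

With known indices and under A1--A3, the count model with multivariate selection does not need normal errors. Any constant multiple of $\log n$ selection equations can be handled at the parametric rate in polynomial time. Under the decoding hypothesis, this order cannot be improved, even if one accepts an arbitrarily slow polynomial rate. Beyond it, an estimator that is both fast and uniformly accurate must rely on some further restriction of the model.

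The positive results use the Poisson assumption only through the conditional mean, a fourth-moment bound, and the inequality $\Var(Y\mid x,w)\ge\E[Y\mid x,w]$. They also do not use the separate indicators $z_j$. Hence they cover negative binomial outcomes with bounded dispersion. They also cover multinomial selection, where the chosen alternative must win $m$ utility comparisons.

Several questions remain. We have not tried to minimize the degree of the running time or the asymptotic variance, and standard errors that account for a root-$n$ first step are still to be developed. We also do not know the largest $m$ that permits root-$n$ inference over $\mathcal P_m$ when computation is free.

\begin{thebibliography}{99}

\bibitem[Ahn and Powell(1993)]{ahn}
Ahn, H. and Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. \emph{Journal of Econometrics}, 58:3--29.

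\bibitem[Bentley(1980)]{bentley}
Bentley, J. L. (1980). Multidimensional divide-and-conquer. \emph{Communications of the ACM}, 23:214--229.

\bibitem[Blum et al.(1994)]{blum}
Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{Proceedings of STOC}.

\bibitem[Buhrman et al.(1999)]{buhrman}
Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. In \emph{Proceedings of FOCS}.

\bibitem[Canto Torres and Sendrier(2016)]{canto}
Canto Torres, R. and Sendrier, N. (2016). Analysis of information set decoding for a sub-linear error weight. In \emph{Post-Quantum Cryptography}.

\bibitem[Chan(2017)]{chan}
Chan, T. M. (2017). Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. In \emph{Proceedings of SoCG}.

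\bibitem[Dahl(2002)]{dahl}
Dahl, G. B. (2002). Mobility and the return to education: Testing a Roy model with multiple markets. \emph{Econometrica}, 70:2367--2420.

\bibitem[Das et al.(2003)]{das}
Das, M., Newey, W. K., and Vella, F. (2003). Nonparametric estimation of sample selection models. \emph{Review of Economic Studies}, 70:33--58.

\bibitem[de Wolf(2008)]{dewolf}
de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. \emph{Quantum Information and Computation}, 8:943--950.

\bibitem[Dolgikh and Potanin(2026)]{dolgikh}
Dolgikh, S. and Potanin, B. (2026). Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions. arXiv:2612.27537.

\bibitem[Fang et al.(2021)]{fang}
Fang, B., Guntuboyina, A., and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Annals of Statistics}, 49:769--792.

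\bibitem[Feldman(2012)]{feldman}
Feldman, V. (2012). A complete characterization of statistical query learning with applications to evolvability. \emph{Journal of Computer and System Sciences}, 78:1444--1459.

\bibitem[Gu et al.(2026)]{gu}
Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

\bibitem[Heckman(1979)]{heckman}
Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica}, 47:153--161.

\bibitem[Hirshberg and Wager(2021)]{hirshberg}
Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49:3206--3227.

\bibitem[Honor\'e and Hu(2020)]{honore}
Honor\'e, B. E. and Hu, L. (2020). Selection without exclusion. \emph{Econometrica}, 88:1007--1029.

\bibitem[Ichimura and Lee(1991)]{ichimura}
Ichimura, H. and Lee, L.-F. (1991). Semiparametric least squares estimation of multiple index models: Single equation estimation. In \emph{Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.

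\bibitem[Jochmans(2015)]{jochmans}
Jochmans, K. (2015). Multiplicative-error models with sample selection. \emph{Journal of Econometrics}, 184:315--327.

\bibitem[Kalai et al.(2008)]{kalai}
Kalai, A. T., Klivans, A. R., Mansour, Y., and Servedio, R. A. (2008). Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37:1777--1805.

\bibitem[Kearns(1998)]{kearns}
Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45:983--1006.

\bibitem[Kim(2026)]{kim}
Kim, D. (2026). Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519.

\bibitem[Liu and Yu(2022)]{liu}
Liu, R. and Yu, Z. (2022). Sample selection models with monotone control functions. \emph{Journal of Econometrics}, 226:321--342.

\bibitem[Lyubashevsky(2005)]{lyubashevsky}
Lyubashevsky, V. (2005). The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem. In \emph{Proceedings of APPROX--RANDOM}.

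\bibitem[Matou\v{s}ek et al.(2020)]{matousek}
Matou\v{s}ek, J., Nikolov, A., and Talwar, K. (2020). Factorization norms and hereditary discrepancy. \emph{International Mathematics Research Notices}, 2020:751--780.

\bibitem[Morozov(2026)]{morozov}
Morozov, K. O. (2026). Poisson regression under multivariate sample selection. arXiv:2609.21056.

\bibitem[Prange(1962)]{prange}
Prange, E. (1962). The use of information sets in decoding cyclic codes. \emph{IRE Transactions on Information Theory}, 8(5):5--9.

\bibitem[Terza(1998)]{terza}
Terza, J. V. (1998). Estimating count data models with endogenous switching: Sample selection and endogenous treatment effects. \emph{Journal of Econometrics}, 84:129--154.

\bibitem[van der Laan(2017)]{vanderlaan}
van der Laan, M. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. \emph{International Journal of Biostatistics}, 13(2).

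\bibitem[van der Vaart and Wellner(1996)]{vdv}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\appendix

\section{Decomposition and approximation of boxes}\label{app:geom}

This appendix is deterministic. We fix $n\ge2$ points in $\R^m$, with ties allowed, and identify a function with the vector of its values at these points.

\begin{lemma}\label{lem:tree}
Let $h=\lceil\log_Bn\rceil$ and $\Lambda=\binom{m+h}{m}$. The tree of Section~\ref{sec:dict} has the following properties.
\begin{itemize}
\item[(i)] It has at most $2(2B)^{m+h}$ nodes.
\item[(ii)] On the sample, every orthant is a disjoint union of at most $\Lambda$ leaves.
\item[(iii)] Every sample point lies in at most $B^m\Lambda$ leaves.
\end{itemize}
\end{lemma}

\begin{proof}
The points in the $i$-th gap have ranks strictly between $\lceil(i-1)s/B\rceil$ and $\lceil is/B\rceil$, so there are fewer than $s/B$ of them. A path from the root therefore has at most $h$ gap steps and at most $m$ advance steps. Each node has at most $2B$ children, which gives (i).

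Call the sequence of step types on a path from the root to a leaf its \emph{word}. A word has $m$ advances, has at most $h$ gaps, and ends with an advance. The number of such words is $\sum_{g=0}^h\binom{m-1+g}{g}=\Lambda$.

To decompose $\{\eta\ge t\}$, start at the root. At a node with current coordinate $j$, stop if $t_j>c_B$, since then none of its points lies in the orthant. Otherwise take the smallest $i$ with $c_i\ge t_j$ and visit the $i$-th advance child and the $i$-th gap child. These children are disjoint and contain all points of the node with $\eta_j\ge t_j$. Every leaf reached lies inside the orthant, because the advance step in each coordinate $j$ enforces $\eta_j\ge t_j$. At most one leaf is reached for each word. This proves (ii).

A point lies in at most one gap child and at most $B$ advance children of any node. It therefore lies in at most $B^m$ leaves with a given word, which proves (iii).
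\end{proof}

We use the following result of \citet{buhrman}; see also \citet{dewolf}. There is an absolute constant $C_1$ such that, for every $\bar m\ge1$ and $0<\tau\le1/3$, the product of $2\bar m$ binary variables can be approximated within $\tau$ at every point of $\{0,1\}^{2\bar m}$ by a multilinear polynomial of degree at most $C_1\sqrt{\bar m\log(1/\tau)}$.

\begin{lemma}\label{lem:approx}
Let $\bar m\ge\max\{m,\log_2n\}$ be an integer and let $0<\tau\le1/3$. Put
\[
k=\big\lceil C_1\sqrt{\bar m\log(1/\tau)}\big\rceil,\qquad N=(2e\bar m/k)^k,
\]
and suppose that $k\le\bar m$. There is a subspace $\mathcal V\subset\R^n$ of dimension at most $\sqrt n$ such that every box indicator is within $\tau+2N^4n^{-1/4}$ of $\mathcal V$ in the norm $\|\cdot\|_n$.
\end{lemma}

\begin{proof}
Replace each point $\eta$ by $(\eta,-\eta)$ and add constant coordinates to reach dimension $2\bar m$. On the finite sample, every box now coincides with an orthant. By the cited result, its indicator is uniformly within $\tau$ of
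\[
v_t=\sum_{|S|\le k}a_S\prod_{j\in S}\I\{\eta_j\ge t_j\},
\]
where $a_S$ are the coefficients of the approximating polynomial. This polynomial is bounded by $2$ on the cube, so M\"obius inversion gives $|a_S|\le2^{k+1}\le2N$. There are at most $N$ sets $S\subset\{1,\ldots,2\bar m\}$ with $|S|\le k$.

For each such $S$, build the tree with base $2$ on the coordinates in $S$. For $S=\emptyset$ it is a single leaf. Since $\lceil\log_2n\rceil\le\bar m$ and $k\le\bar m$, its value of $\Lambda$ is at most $\binom{2\bar m}{k}\le N$. Let $X$ be the matrix with $n$ rows whose columns are the indicators of the leaves of all these trees.

By Lemma~\ref{lem:tree}(iii), each row of $X$ has at most $N\cdot2^kN\le N^3$ ones. By Lemma~\ref{lem:tree}(ii), $v_t=X\theta_t$ for a vector $\theta_t$ with at most $N^2$ nonzero entries, each bounded by $2N$. Hence $|\theta_t|\le2N^2$.

The squared singular values of $X/\sqrt n$ sum to at most $N^3$. All but the largest $\lfloor\sqrt n\rfloor$ singular values are therefore at most $N^{3/2}n^{-1/4}$. Let $\mathcal V$ be spanned by the left singular vectors of these largest values. The distance from $v_t$ to $\mathcal V$ is then at most $2N^{7/2}n^{-1/4}$.
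\end{proof}

The bound in Lemma~\ref{lem:approx} does not depend on the base used by the estimator. We can therefore choose the base after the approximation error has been fixed.

\begin{lemma}\label{lem:choice}
In the setting of Theorem~\ref{th:poly} with a suitable base $B=B(c)$, and in the setting of Theorem~\ref{th:stat}, we have $\Lambda\le n^{1/50}$ for large $n$. Moreover, there is a deterministic sequence $\tau_n$ with the following property. For every sample, all box indicators are within $\tau_n$ of a subspace of dimension at most $\sqrt n$, and
\begin{equation}\label{eq:key}
\Lambda^2\tau_n^2\log(2|\mathcal D|)=O(1/\log n).
\end{equation}
In the first setting the tree has polynomial size.
\end{lemma}

\begin{proof}
In the first setting we may assume $c\ge2$. Take $\bar m=\lceil c\log n\rceil$ and $\tau=n^{-a}$. In Lemma~\ref{lem:approx},
\[
\frac{k}{\log n}\to C_1\sqrt{ca},\qquad
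\frac{\log N}{\log n}\to C_1\sqrt{ca}\,\log\frac{2ec}{C_1\sqrt{ca}} .
\]
Both limits tend to zero with $a$. Fix $a\in(0,1/25]$ so small that $k\le\bar m$ and $N\le n^{1/40}$ for large $n$. We may then take $\tau_n=2n^{-a}$.

Next, $\log\Lambda\le h\log\{e(1+m/h)\}$ and $m/h\le c\log B$. Hence
\[
\limsup_n\frac{\log\Lambda}{\log n}\le\frac{\log\{e(1+c\log B)\}}{\log B}.
\]
Fix $B$ so large that the right side is below $a/2$. Then $\Lambda\le n^{a/2}$ for large $n$. The tree has polynomial size by Lemma~\ref{lem:tree}(i), so the left side of \eqref{eq:key} is $O(n^{-a}\log n)$.

In the second setting take $\bar m=\max\{m,\lceil\log_2n\rceil\}$ and $\tau=(\log n)^{-2}$. Then $k=O(\sqrt{\bar m\log\log n})=o(\bar m)$ and
\[
\log N=O\big\{\sqrt{\bar m}\,(\log\log n)^{3/2}\big\}=o(\log n).
\]
We may thus take $\tau_n=2(\log n)^{-2}$. Since $\Lambda=1$ and $\log|\mathcal D|\le m\log n=O\{(\log n)^3\}$, \eqref{eq:key} follows.
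\end{proof}

\section{Asymptotic distribution of the estimator}\label{app:upper}

We prove Theorems~\ref{th:poly} and~\ref{th:stat} and Corollary~\ref{cor:first} together. The claim about running time follows from Lemma~\ref{lem:choice}, since the estimator solves $O(n^d)$ convex quadratic programs of polynomial size.

In this appendix $\eta$ denotes the indices supplied to the estimator, and $G$, $\tilde g$ and $\tilde G$ are evaluated at $\eta$. By \eqref{eq:mean},
\[
Ye^{-x\beta}=G+f+e,\qquad \E[e\mid x,w]=0,
\]
where $f=f(w)$ is the error caused by the first step and $\|f\|=\Delta\le n^{-1/4}$. Here $\|\cdot\|$ is the population $L^2$ norm. With known indices, $f=0$. By A1 and A2, $\E[Y^4\mid x,w]$ and $\E[e^4\mid x,w]$ are bounded. Constants $C$ depend only on $(d,M,\kappa)$, and stochastic orders refer to an arbitrary sequence of distributions in the model.

\subsection{The preliminary estimator}

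Boxes in $\R^m$ have VC dimension $2m$. Theorems 2.6.4 and 2.14.1 of \citet{vdv} therefore give, for every square-integrable function $\xi$ of an observation,
\begin{equation}\label{eq:vc}
\E\sup_Q\Big|\frac1n\sum_{i=1}^n\xi_i\I_Q(\eta_i)-\E\,\xi\I_Q(\eta)\Big|\le C\|\xi\|\sqrt{m/n},
\end{equation}
where $Q$ ranges over all boxes.

Let $\mathcal G$ be the class of nonnegative mixtures of box indicators with total mass at most $M\Lambda$. It does not depend on the data, and it contains $G$ and $\tilde g$. Since an intersection of boxes is a box, $g^2$ is such a mixture with mass at most $M^2\Lambda^2$ for every $g\in\mathcal G$.

Up to a term that does not involve $(b,g)$, the least squares loss is $e^{2xb}g^2-2Ye^{xb}g$. Expand both exponentials in powers of $b$ and apply \eqref{eq:vc} to each coefficient. The resulting series converge because $x$ and $b$ are bounded. Thus the empirical and population means of this loss differ by $O_p(\Lambda^2\sqrt{m/n})$, uniformly over $b\in[-M,M]^d$ and $g\in\mathcal G$.

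By \eqref{eq:mean} and the defining property of the dictionary, $G$ agrees on the first half with a feasible function. Hence $(\tilde\beta,\tilde g)$ has no larger empirical loss than $(b_*,G)$, where $b_*$ is the grid point nearest to $\beta$. It follows that
\[
\big\|e^{x\tilde\beta}\tilde g-e^{x\beta}(G+f)\big\|^2
\le C(n^{-2}+\Delta^2)+O_p\big(\Lambda^2\sqrt{m/n}\big)=O_p(n^{-2/5}).
\]
With $v=\beta-\tilde\beta$, we obtain $\|\tilde g-e^{xv}G\|=O_p(n^{-1/5})$. Hold the first half fixed. Since $\tilde g$ is a function of $\eta$,
\[
\|\tilde g-e^{xv}G\|^2\ge\E\big[G^2\Var(e^{xv}\mid\eta)\big]
\ge C^{-1}\E\big[G^2\Var(xv\mid\eta)\big]\ge C^{-1}\kappa|v|^2 .
\]
The middle inequality holds because the derivative of the exponential is bounded below on the range of $xv$. Thus $|v|=O_p(n^{-1/5})$, and then $\|\tilde g-G\|=O_p(n^{-1/5})$. Truncation at $M$ does not increase this error. By independence of the halves and Markov's inequality,
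\begin{equation}\label{eq:pilot}
|\tilde\beta-\beta|+\|\tilde G-G\|_n=O_p(n^{-1/5}).
\end{equation}

\subsection{The weights}

We exhibit a feasible point of \eqref{eq:con} at which \eqref{eq:obj} is small. The estimator does not need to compute this point.

Condition on the first half and on the indices of the second half. The vectors
\[
a_i=G(\eta_i)\big(x_i-\E[x_i\mid\eta_i]\big)'
\]
are then independent, bounded and centered. Let $\Pi$ be the orthogonal projection of $\R^n$ on the span of $\tilde G$ and the subspace from Lemma~\ref{lem:choice}. It is nonrandom under this conditioning. Put $\bar a=(I_n-\Pi)a$, with $\Pi$ applied to each of the $d$ components. Then $\P_n\bar a\tilde G=0$.

The rank of $\Pi$ is at most $\sqrt n+1$, so $\E\|\Pi a\|_n^2\le Cn^{-1/2}$. Together with \eqref{eq:pilot} and $\E[axG]=\Sigma$, this gives
\[
\bar\Sigma:=\P_n\,\bar ax\tilde G=\P_n\,axG+o_p(1)=\Sigma+o_p(1).
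\]
Each row of $\Pi$ has Euclidean norm at most one. Hoeffding's inequality and a union bound give $\max_i|\bar a_i|=O_p(\sqrt{\log n})$. For $Q\in\mathcal D$,
\[
\P_n\,\bar a\,\I_Q=\P_n\,a\,\{(I_n-\Pi)\I_Q\},\qquad \|(I_n-\Pi)\I_Q\|_n\le\tau_n .
\]
Hoeffding's inequality, a union bound over $\mathcal D$, and \eqref{eq:key} yield
\[
\Lambda^2\Imb(\bar a)^2=O_p\Big(\frac{\Lambda^2\tau_n^2\log(2|\mathcal D|)}{n}\Big)=O_p\Big(\frac1{n\log n}\Big).
\]
By A3, the weights $\bar\Sigma^{-1}\bar a_i$ satisfy \eqref{eq:con} with probability tending to one. Since $\|\bar a\|_n\le\|a\|_n\le C$, their objective value is $O_p\{1/(n\log n)\}$. The minimizer does at least as well, so
\begin{equation}\label{eq:weights}
\|\omega\|_n=O_p(1),\qquad \Lambda\Imb(\omega)=O_p\{(n\log n)^{-1/2}\}.
\end{equation}
On the second half, every orthant indicator is a sum of at most $\Lambda$ dictionary indicators. Integrating with respect to $\mu$ in \eqref{eq:mean}, we find
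\begin{equation}\label{eq:bias}
|\P_n\,\omega G|_\infty\le M\Lambda\Imb(\omega)=o_p(n^{-1/2}).
\end{equation}

\subsection{The linear expansion}

The weights depend only on the first half and on the regressors of the second half. Given these, the $e_i$ are independent and centered. Thus $\P_n\omega e$ and $\P_n\omega xe$ are $O_p(n^{-1/2})$. By \eqref{eq:con} and \eqref{eq:pilot}--\eqref{eq:bias},
\begin{align*}
S(\beta)&=\P_n\,\omega e+O_p(\Delta)+o_p(n^{-1/2}),\\
-\frac{\partial S(\beta)}{\partial b'}&=I_d+\P_n\,\omega x(G-\tilde G+f+e)=I_d+O_p(n^{-1/5}).
\end{align*}
On $[-2M,2M]^d$, the second derivatives of $S$ are bounded by $C\,\P_n|\omega|Y=O_p(1)$. Hence, uniformly on this cube,
\[
b+S(b)-\beta=S(\beta)+O_p\big(n^{-1/5}|b-\beta|+|b-\beta|^2\big).
\]
By \eqref{eq:pilot}, the error after the first update is $O_p(n^{-2/5}+\Delta)$. The projections are inactive with probability tending to one, and the second update gives
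\begin{equation}\label{eq:lin}
\hat\beta-\beta=\P_n\,\omega e+O_p(\Delta)+o_p(n^{-1/2}).
\end{equation}
This proves the rate in Corollary~\ref{cor:first}.

\subsection{Normal approximation and standard errors}

Suppose now that $\Delta=o(n^{-1/2})$. Let $\sigma^2=\Var(e\mid x,w)$ and $V_n=\P_n\,\omega\omega'\sigma^2$. By \eqref{eq:weights}, $V_n=O_p(1)$.

Given $(x,w)$, the variable $Y$ is mixed Poisson, so its variance is at least its mean. Since $0\le G+f\le M$, this implies $G+f\le C\sigma$. For every unit vector $v$, \eqref{eq:con} gives
\[
1=\P_n(v'\omega)(xv)\tilde G
\le C\,\P_n|v'\omega|\sigma+C\|\omega\|_n\|\tilde G-G-f\|_n
\le C(v'V_nv)^{1/2}+o_p(1),
\]
with a remainder that does not depend on $v$. Hence $V_n^{-1}=O_p(1)$.

Under the conditioning used above, the third absolute moments of the terms $\omega_ie_i/\sqrt n$ sum to at most $C(\log n)^3/\sqrt n$. Lyapunov's theorem gives
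\[
\sqrt n\,V_n^{-1/2}\,\P_n\,\omega e\stackrel{d}{\longrightarrow}\mathcal N(0,I_d).
\]
Finally, each entry of $\P_n\,\omega\omega'(e^2-\sigma^2)$ has conditional mean zero and conditional variance at most $C(\log n)^4/n$. The residual $\hat e=Ye^{-x\hat\beta}-\tilde G$ satisfies $\|\hat e-e\|_n=O_p(n^{-1/5})$, so
\[
\P_n|\omega|^2|\hat e^2-e^2|=O_p\{n^{-1/5}(\log n)^2\}.
\]
Thus $\hat V-V_n=o_p(1)$. Together with \eqref{eq:lin}, this proves \eqref{eq:clt}. \qed

\section{Proof of the computational lower bounds}\label{app:lower}

\subsection{A selection model with a hidden parity}

Fix positive integers $k$ and $r$ with $k2^r\le m$, and a number $\vartheta$ with $0<\vartheta\le\min\{1/4,\,1/(2^k+1)\}$. We describe the case $d=1$. For larger $d$, add independent random signs as regressors with zero coefficients.

Let $J=(J_1,\ldots,J_k)$ be uniform on $(\F_2^r)^k$. Label $k2^r$ of the selection equations by pairs $(l,j)$, with $1\le l\le k$ and $j\in\F_2^r$, and set
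\[
w_{l,j}=\eta_{l,j}=2\,\I\{J_l\ne j\}.
\]
The remaining equations have index $2$ and error $1$. All selection errors will equal $\pm1$. Thus only the $k$ equations $(l,J_l)$ can fail, and each of them holds exactly when its error is $1$. Let $\zeta\in\{0,1\}^k$ be the vector of their indicators.

For $s=(s_1,\ldots,s_k)\in(\F_2^r)^k$, put $\chi_s(J)=(-1)^{\sum_l\langle s_l,J_l\rangle}$. Generate $u$ and an auxiliary variable $T$ as follows. With probability $1/2$, set all errors equal to $1$ and $T=0$. Otherwise draw independent uniform signs $\sigma_1,\ldots,\sigma_k$ and set
\[
u_{l,j}=\sigma_l(-1)^{\langle s_l,j\rangle},\qquad T=\sigma_1\cdots\sigma_k .
\]
For every $s$ and $J$, the law of $\zeta$ is the equal mixture of the point mass at $(1,\ldots,1)$ and the uniform distribution. In the second branch, selection forces $\sigma_l=(-1)^{\langle s_l,J_l\rangle}$ for all $l$. Therefore
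\begin{equation}\label{eq:T}
\E[T\mid J,Z=1]=\frac{\chi_s(J)}{2^k+1}.
\end{equation}

Let $\varphi_0(t)=\frac52e^{-5|t|}$ and $\bar b=\vartheta^2/5$. Define
\[
\varphi(t)=\frac{\varphi_0(t-\bar b)+\varphi_0(t+\bar b)}2,\qquad
\psi(t)=\frac{\varphi_0(t-\bar b)-\varphi_0(t+\bar b)}{2\vartheta^2\varphi(t)} .
\]
Then $\int\varphi\psi=0$ and $|\psi|\le\tanh(5\bar b)/\vartheta^2\le1$. We consider the following distributions. In each of them $x=\pm1$, and $(\varepsilon,u,T)$ is independent of $(x,J)$.
\begin{itemize}
\item Under $P_s$, we have $\beta=0$ and $\E[x\mid J]=\vartheta\chi_s(J)$. Given $(u,T)$, the error $\varepsilon$ has density $\varphi\,\{1+(2^k+1)\vartheta T\psi\}$.
\item Under $P_*$, we have $\beta=\bar b$, and $x$ is uniform and independent of $J$. The vector $u$ is generated with $s=0$, and $\varepsilon$ is independent of it with density $\varphi_0$.
\end{itemize}
All of these belong to $\mathcal P_m$. Indeed, $\E e^{4\varepsilon}\le2\cosh(4\bar b)\cdot25/9<16$. The first branch and Jensen's inequality give $G(\eta)\ge1/2$, and $\Var(x\mid\eta)\ge15/16$. Hence $\Sigma\ge15/64>\kappa$.

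Let $\xi=x\beta+\varepsilon$ and $W=(\zeta,x,Z\xi,Y)$. An observation is a function of $(J,W)$.

\begin{lemma}\label{lem:lr}
Under $P_*$, the variables $J$ and $W$ are independent. There is a function $U(W)$, not depending on $s$, with $|U|\le3$ and $\E_*U=0$, such that the likelihood ratio of $(J,W)$ is
\[
\frac{dP_s}{dP_*}=1+\vartheta\chi_s(J)U(W).
\]
\end{lemma}

\begin{proof}
The independence is immediate from the construction. The law of $(J,\zeta)$ is the same under all the distributions, and so is the conditional law of $Y$ given the other variables. Write $\chi=\chi_s(J)$.

On $\{Z=0\}$ the likelihood ratio is $1+\vartheta\chi x$, so we set $U=x$ there. Given $J$ and $Z=1$, the density of $(x,\xi)$ under $P_*$ is
\[
\tfrac12\varphi_0(\xi-x\bar b)=\tfrac12\varphi(\xi)\{1+\vartheta^2x\psi(\xi)\}.
\]
Under $P_s$, the variables $x$ and $\xi=\varepsilon$ are conditionally independent. By \eqref{eq:T}, their density is
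\[
\tfrac12(1+\vartheta\chi x)\,\varphi(\xi)\{1+\vartheta\chi\psi(\xi)\}
=\tfrac12\varphi(\xi)\big[1+\vartheta^2x\psi(\xi)+\vartheta\chi\{x+\psi(\xi)\}\big].
\]
On $\{Z=1\}$ we therefore set $U=\{x+\psi(\xi)\}/\{1+\vartheta^2x\psi(\xi)\}$, which is bounded by $3$. The likelihood ratio integrates to one for each $J$, so $\E_*U=0$.
\end{proof}

We may assume that $K$ and $\alpha$ are rational. In both parts of the proof we take
\begin{equation}\label{eq:par}
\vartheta=n^{-\alpha/3},\qquad 2^k\le n^{\alpha/4},\qquad c=2^r,
\end{equation}
where $r$ is a constant. For large $n$ the restrictions on $\vartheta$ hold, and $k2^r\le c\log n\le m$. Also $\bar b>2n^{-\alpha}$. Hence, for an estimator with accuracy $n^{-\alpha}$, the event $\{|\hat\beta|\le n^{-\alpha}\}$ has probability at least $3/4$ under every $P_s$ and at most $1/4$ under $P_*$.

\subsection{Proof of Theorem~\ref{th:hard}(a)}

Take $k=\lfloor(\alpha/4)\log_2n\rfloor$ and an integer $r>12K/\alpha$. By Lemma~\ref{lem:lr}, the functions $\chi_sU$ are orthogonal in $L^2(P_*)$ and have norm at most $3$. For any query $F$, Bessel's inequality gives
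\[
\sum_s(\E_sF-\E_*F)^2=\vartheta^2\sum_s\big(\E_*[F\chi_sU]\big)^2\le9\vartheta^2\le1 .
\]
The answer $\E_*F$ is therefore admissible under $P_s$ for all but at most $n^{2K}$ values of $s$.

Let the oracle return $\E_*F$ whenever this is admissible. Fix the random choices of the estimator and consider its run under $P_*$. The run under $P_s$ is identical for all but a fraction $n^{3K}2^{-kr}=o(1)$ of the values of $s$. Thus, for uniformly random $s$, the probability of $\{|\hat\beta|\le n^{-\alpha}\}$ under $P_s$ differs by $o(1)$ from its probability under $P_*$. This contradicts the conclusion drawn from \eqref{eq:par}. \qed

\subsection{Proof of Theorem~\ref{th:hard}(b)}

\emph{Choice of constants.} Choose an integer $A$ with $\log_2A\ge200K/(\alpha c_0)$, and let $\nu$ be given by the decoding hypothesis. Put $\lambda=c_0\nu/(2K)$, and choose an integer $r>4/(\alpha\lambda)$. This determines $c=2^r$. For a decoding instance of dimension $p$, set
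\[
n=2^{\lfloor\lambda p\rfloor},\qquad k=\lceil p/r\rceil,\qquad L=\lceil4p/\log_2A\rceil .
\]
For large $p$ we have $2^k\le n^{\alpha/4}$, as required in \eqref{eq:par}, and $L\le p$. Suppose that an estimator with running time $O(n^K)$ has accuracy $n^{-\alpha}$ for all large $n$. We use it to solve the decoding problem.

\medskip
\emph{Generating noisy parities.} Draw $L$ row numbers independently and uniformly from $\{1,\ldots,Ap\}$. Let $J\in\F_2^p$ be the sum of these rows of $H$, and let $\ell\in\F_2$ be the sum of the corresponding entries of $q$. Repeat this independently $2n$ times. Put
\[
\varrho=\Big(1-\frac{2\lfloor\nu Ap\rfloor}{Ap}\Big)^L .
\]
We compare the law of $(J,\ell)$ given the instance with an \emph{ideal law}. Under the ideal law $J$ is uniform, and $\E[(-1)^\ell\mid J]$ equals $0$ in the null case and $\varrho(-1)^{\langle s,J\rangle}$ in the planted case.

In the null case, the Fourier coefficient of the law of $(J,\ell)$ at $(v,t)\in\F_2^p\times\F_2$ is
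\[
\Big(\frac1{Ap}\sum_{i=1}^{Ap}(-1)^{\langle H_i,v\rangle+tq_i}\Big)^L .
\]
For $(v,t)\ne0$, the summands are independent uniform signs under the distribution of the instance. The even moments of their sum are bounded by those of a normal variable with the same variance. The expected square of the coefficient is therefore at most
\[
\frac{(2L-1)!!}{(Ap)^L}\le\Big(\frac{L}{Ap}\Big)^L\le A^{-L}\le2^{-4p}.
\]
In the planted case, consider $(J,\ell+\langle s,J\rangle)$ instead. Its coefficients have the same form with $\mathbf e$ in place of $q$. The two coefficients with $v=0$ are $1$ and $\varrho$, as under the ideal law. Those with $v\ne0$ vanish under the ideal law and satisfy the preceding bound.

In both cases, Parseval's identity and the Cauchy--Schwarz inequality bound the expected total variation distance from the ideal law by
\[
\tfrac12\big(2^{p+1}2^{-4p}\big)^{1/2}\le2^{-3p/2}.
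\]
For the $2n$ pairs together it is at most $2n\cdot2^{-3p/2}=o(1)$. We may therefore treat them as independent draws from the ideal law. Pad $J$ with fresh random bits, and $s$ with zeros, to length $kr$.

Since $1-2\nu\ge e^{-4\nu}$ for $\nu\le1/4$, the choice of $A$ gives, for large $p$,
\[
\log(1/\varrho)\le4\nu L\le\frac{16\nu p}{\log_2A}+1\le0.16\,\alpha\lambda p+1\le\frac\alpha4\log n .
\]
The last step uses $(\log2)/4>0.17$. In particular, $3\vartheta\le\varrho$ for large $p$.

\medskip
\emph{Generating the selected sample.} For each pair $(J,\ell)$, draw $W$ from the distribution with density
\[
1+(-1)^\ell(\vartheta/\varrho)U(W)
\]
with respect to its law under $P_*$. By Lemma~\ref{lem:lr}, this is a probability density with values in $[0,2]$, and it does not depend on $s$. It can be sampled by rejection. The variables passed to the estimator are discrete, and the whole sample can be generated with total variation error $o(1)$ in time $n^2p^{O(1)}$.

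Now average over $\ell$ given $J$. In the null case the density is $1$, so the observations have distribution $P_*$. In the planted case it is $1+\vartheta\chi_s(J)U(W)$, so they have distribution $P_s$.

Run the estimator on this sample, stopping it if it exceeds its time bound, and accept if $|\hat\beta|\le n^{-\alpha}$. This test has advantage at least $1/2-o(1)$. Its running time is
\[
n^Kp^{O(1)}\le2^{c_0\nu p/2}p^{O(1)}=O(2^{c_0\nu p}),
\]
which contradicts the decoding hypothesis. \qed

\end{document}
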